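# Linear degree Sum-of-Squares is exact for Tensor PCA and for smoothed optimization on the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor Principal Components Analysis (Tensor PCA) asks for the unit vector in $\mathbb R^n$ that best explains a noisy tensor. Potechin and Rajendran showed that Sum-of-Squares (SoS) relaxations of degree $n^{\varepsilon}$ can overestimate its optimum by a polynomial factor, and they left degree $\Omega(n)$ open. We show that at linear degree the error disappears altogether. For every fixed order $k$ and every signal strength, with probability at least $1-\delta-e^{-n/2}$, the relaxation of degree $O_k(n/\delta)$ has no integrality gap and returns the maximum likelihood estimator. Linear degree is also necessary when $k\ge3$ and the signal strength is $O(\sqrt n)$.

The upper bound is a case of a general theorem. Take any polynomial of degree at most $k$ that is bounded by $1$ on the unit sphere, and add a Gaussian linear term of size $\sigma\le1$. With the same probability, SoS of degree $O_k(n/(\sigma\delta))$ maximizes the result exactly. Linear degree likewise certifies the exact ground state of every spherical spin glass with finitely many interaction orders. The proof bounds the degree of an exact certificate by the Gaussian width of the near-optimal solutions.

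## 1 Introduction

Tensor PCA [21] is a basic model for extracting a signal from higher order data. We observe $A=\lambda u^{\otimes k}+B$, where $u\in\mathbb R^n$ is an unknown unit vector and $B$ has independent standard Gaussian entries. The maximum likelihood estimator of $u$ maximizes $\langle A,x^{\otimes k}\rangle$ over the unit sphere. It succeeds once $\lambda$ is a large enough multiple of $\sqrt n$, while known polynomial time algorithms need $\lambda$ of order $n^{k/4}$.

The Sum-of-Squares hierarchy is the standard family of convex relaxations for this problem. Potechin and Rajendran [19] proved that SoS of degree $n^{c\varepsilon}$ has value about $n^{k/4-\varepsilon}$ or more on pure noise, whose true optimum is $O(\sqrt n)$. They proposed the analysis of degree $\Omega(n)$ as a direction for future work.

Two kinds of results bear on this regime. The first is approximation: degree $D$ has relative error $O((n/D)^2)$ [9], which is a constant when $D=O(n)$. This is too coarse to identify the optimum. The best local maxima of a random tensor differ in value by a relative amount of order $1/n$ [24], so this bound needs degree $n^{3/2}$ just to tell them apart. The second is finite convergence: for a generic objective, some level of the hierarchy is exact [15, 16]. These theorems do not say which level. This leaves the following question.

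*At what degree does Sum-of-Squares solve a random high-dimensional problem exactly?*

For Tensor PCA, the answer is linear degree.

**Theorem 1.1.** *For Tensor PCA of fixed order $k\ge3$ and any $\lambda\ge0$, SoS of degree $O(n/\delta)$ is exact with probability at least $1-\delta-e^{-n/2}$. If $\lambda=O(\sqrt n)$, then with high probability exactness requires degree $\Omega(n)$.*

The upper bound uses nothing about the landscape of random tensors. A little noise is enough, on top of an arbitrary objective.

**Theorem 1.2.** *Let $p_0$ be a polynomial of fixed degree with $|p_0|\le1$ on the unit sphere. Let $0<\sigma\le1$ and $g\sim\mathcal N(0,I_n/n)$. With probability at least $1-\delta-e^{-n/2}$, SoS of degree $O(n/(\sigma\delta))$ is exact for maximizing $p_0(x)+\sigma\langle g,x\rangle$ over the sphere.*

Some perturbation is needed, since there are quartics for which no degree is exact [4]. Formal statements appear in Section 3. Our contributions are the following.

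1. We determine, up to constant factors, the degree at which SoS becomes exact for Tensor PCA at the statistical scale $\lambda=O(\sqrt n)$.
2. We give a smoothed analysis, in the sense of [23], of finite convergence on the sphere, with a degree bound linear in the dimension.
3. We prove a deterministic criterion for exactness. It allows many competing local optima and many nearly flat directions.

## 2 Sum-of-Squares algorithms

Throughout, $n\ge2$, $|x|$ is the Euclidean norm and $\mathbb S$ is the unit sphere in $\mathbb R^n$. For a polynomial $p$, write $p^*=\max_{\mathbb S}p$.

**Definition 2.1** (Pseudo-expectation). *A degree $D$ pseudo-expectation on $\mathbb S$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ that satisfies*
$$\tilde{\mathbb E}[1]=1,\qquad \tilde{\mathbb E}[(|x|^2-1)q]=0,\qquad \tilde{\mathbb E}[q^2]\ge0$$
*whenever the arguments have degree at most $D$.*

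**Definition 2.2** (Exactness). *The degree $D$ SoS value of $p$ is the maximum of $\tilde{\mathbb E}[p]$ over these functionals. SoS is* exact *for $p$ at degree $D$ if this value is $p^*$ and every optimal $\tilde{\mathbb E}$ has $\tilde{\mathbb E}[xx^T]=zz^T$ for a maximizer $z$ of $p$.*

The SoS value is given by a semidefinite program of size at most $\binom{n+D}{D}$. By duality, it is the infimum of those $\tau$ for which $\tau-p$ agrees on $\mathbb S$ with a sum of squares of degree at most $D$. Exactness at one degree implies exactness at all higher degrees.

## 3 Exactness at linear degree

We write $C_k$ for constants that depend only on $k$.

### 3.1 Tensor PCA

Let $A=\lambda u^{\otimes k}+B$ as above, and let $p(x)=\langle A,x^{\otimes k}\rangle$.

**Theorem 3.1.** *Let $k\ge3$, $\lambda\ge0$ and $0<\delta<1$. With probability at least $1-\delta-e^{-n/2}$, SoS is exact for $p$ at degree $C_kn/\delta$.*

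**Theorem 3.2.** *For all $k\ge3$ and $R>0$ there is $c>0$ such that, for every $\lambda\ge0$, the degree $cn$ SoS value of $p$ is at least $R\sqrt n$ with probability $1-o(1)$.*

With high probability $p^*\le\lambda+C_k\sqrt n$, so these two theorems give Theorem 1.1. We add two remarks.

1. The top eigenvector of $\tilde{\mathbb E}[xx^T]$ is the maximum likelihood estimator, up to sign. For a uniformly random spike, this estimator attains the sharp statistical threshold [13]. Hence linear degree SoS attains it too.
2. The semidefinite program has size $2^{O(n)}$ for fixed $\delta$. The theorem is about what SoS can certify, and we do not claim a speedup over exhaustive search.

**Prior work.** Constant degree SoS recovers $u$ at $\lambda=\tilde O(n^{k/4})$ [12]. Degree $D\le n$ certifies the bound $\tilde O(n^{k/4}/D^{k/4-1/2})$ on the noise [3]. These results and the lower bound of [19] concern approximation factors. Theorem 3.2 is a short application of a rank bound of Pelleriti and Pokutta [18], which builds on work of Kothari and Lin [14]. Our main new result is the upper bound.

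### 3.2 Smoothed polynomials

**Theorem 3.3.** *Let $p_0$ have degree at most $k$ and satisfy $|p_0|\le1$ on $\mathbb S$. Let $B$ be a standard Gaussian tensor of order $\ell$, where $1\le\ell\le k$. Assume that $\ell$ is odd or that $p_0(-x)=p_0(x)$. For $0<\sigma\le1$ and $0<\delta<1$, with probability at least $1-\delta-e^{-n/2}$, SoS is exact at degree $C_kn/(\sigma\delta)$ for*
$$p(x)=p_0(x)+\frac{\sigma}{\sqrt n}\langle B,x^{\otimes\ell}\rangle .$$

The case $\ell=1$ is Theorem 1.2. The next corollary needs no assumption on replica symmetry breaking.

**Corollary 3.4.** *Fix $\gamma_1,\dots,\gamma_k\ge0$, not all zero, and let $B_\ell$ be independent standard Gaussian tensors of order $\ell$. With probability at least $1-\delta-ke^{-n/2}$, SoS is exact at degree $C(\gamma)n/\delta$ for the spherical spin glass $\sum_\ell\gamma_\ell\langle B_\ell,x^{\otimes\ell}\rangle$.*

All of these upper bounds come from one deterministic statement. The *Gaussian width* of a set $T$ is $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g\sim\mathcal N(0,I_n)$. Let $S_\eta=\{x\in\mathbb S:p(x)\ge p^*-\eta\}$.

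**Definition 3.5.** *Let $\Delta\ge n$. A polynomial $p$ is* $\Delta$-localized *if its set $Z$ of maximizers is one point or one antipodal pair, and the following hold for all $\eta>0$.*

1. *Every point of $S_\eta$ is within distance $\sqrt{\Delta\eta}$ of $Z$.*
2. *Every subset of $S_\eta$ of diameter at most $1$ has Gaussian width at most $\sqrt{\Delta\eta}$.*

When $\Delta=O(n)$, the first condition only restricts points whose value is within $O(1/n)$ of the optimum.

**Theorem 3.6** (Main theorem). *Suppose that $p$ has degree at most $k$, satisfies $|p|\le1$ on $\mathbb S$, and is $\Delta$-localized. Let $z\in Z$. For some $c>0$, the polynomial*
$$p^*-p(x)-c\,(1-\langle x,z\rangle^2)$$
*agrees on $\mathbb S$ with a sum of squares of degree at most $C_k\Delta$. In particular, SoS is exact for $p$ at that degree.*

For the last claim, note that an optimal $\tilde{\mathbb E}$ must have $\tilde{\mathbb E}\langle x,z\rangle^2=1$, and that $\tilde{\mathbb E}[xx^T]$ is positive semidefinite with trace $1$.

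**Prior work.** Generic finite convergence is due to Nie [16], building on Marshall [15]. Bach and Rudi [1] proved nearly exponential convergence on the torus under local optimality conditions. In fixed dimension, the worst-case error on the sphere is $\Theta(D^{-4})$ [4].

The closest work is that of Baldi, Kozhasov and Slot [2], who give average-case and smoothed bounds on this error. They fix $n$, let $D\to\infty$, and do not track the dependence on $n$. Bounds on the order of exactness are also studied in [25]. We know of no earlier bound for these random models that is linear in $n$.

## 4 Related work

Several of our tools have well-known sources.

- Polynomial kernels were used to build certificates on the sphere by Reznick [20] and by Fang and Fawzi [9], and on the ball by Slot [22]. Lemma B.4 is a version of the matrix theorem of [9].
- Combining Taylor's formula with matrix sums of squares goes back at least to Helton and Nie [11].
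- Splitting space by scale and treating the stiff directions separately is in the spirit of Fefferman and Phong [10].
- Gaussian perturbation has been used to study sets of near-maximizers in the work on chaos and multiple peaks [6, 7].

The new ingredient is a way to combine these tools so that each direction is charged only the inverse of its own curvature.

## 5 Conclusion

For Tensor PCA at the statistical scale, a small multiple of $n$ as the degree leaves an arbitrarily large constant gap, and a large multiple leaves none. The upper bound holds for every bounded polynomial of fixed degree on the sphere after a Gaussian perturbation of constant size.

We have not optimized constants, and our degree grows like $1/\delta$. It remains open whether the degree of exactness for Tensor PCA, divided by $n$, converges to a constant. Other feasible sets are a second natural direction.

## A Overview and proof techniques

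### A.1 Proof techniques

We extend a multiple of $p^*-p$ to a nonnegative polynomial $F$ on a ball. The certificate for $F$ is a case analysis, carried out with polynomial partitions of unity.

**The cost of localizing.** Locating $N$ coordinates of $x$ to within distance $h$ costs degree $O(N/h)$. At linear degree we can therefore locate all of $x$ only to constant accuracy. We need accuracy about $1/n$.

**Locating only the flat directions.** Suppose $x$ is known to lie within about $h$ of a point $y$. If $F(y)\gg h^3$, then $F$ is certifiably positive there. Otherwise we locate $x$ more precisely along the $N(h)$ eigenvectors of $\nabla^2F(y)$ with eigenvalue at most $h$. In the other directions, the growth of $F$ confines $x$ for us. This halves the radius at a cost of about $N(h)/h$. Summing over dyadic $h$ gives roughly $\operatorname{tr}(\nabla^2F)^{-1}$.

**Bounding the trace.** Flat directions at a near-optimal point produce a large ellipsoid of near-optimal points. So the width condition in Definition 3.5 bounds this trace at all such points at once.

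**The role of noise.** If the near-maximizers had large width, then slightly resampling the noise would raise the optimum substantially. Resampling preserves the law of the optimum, so this is rare. A maximal inequality handles all scales together.

### A.2 Organization of the appendix

Appendix B constructs kernels and local certificates. Appendix C proves Theorem 3.6. Appendix D proves Theorems 3.1 and 3.3 and Corollary 3.4. Appendix E proves Theorem 3.2.

## B Kernels and local certificates

Let $\mathbb B=\{x\in\mathbb R^n:|x|\le2\}$. For polynomials, write $F\succeq_DG$ if
$$F-G=s_0+(4-|x|^2)s_1,$$
where $s_0,s_1$ are sums of squares and both terms have degree at most $D$.

Sums and averages of such certificates keep the degree, and products add degrees. On $\mathbb S$, a certificate restricts to a sum of squares. For symmetric matrices, $\le$ denotes the Loewner order. Implied constants in Appendices B–D depend only on the degrees of the input polynomials.

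**Fact B.1.**

1. *Let $P$ be an orthogonal projection, $a\in\mathbb B$ and $\tau=|Px-a|^2$. If a univariate polynomial $q$ is nonnegative on $[0,16]$, then $q(\tau)\succeq_{2\deg q}0$.*
2. *Let $a,b\succeq_20$ and $1\le i\le L$. In degree $2L$ we have $(a+b)^L\preceq2^L(a^L+b^L)$ and $a^i\preceq1+a^L$. If $a\preceq_2b$, we also have $a^L\preceq b^L$.*
3. *If $z\in\mathbb S$ and $q\ge0$ on $[-1,1]$, then $q(\langle x,z\rangle)$ agrees on $\mathbb S$ with a sum of squares of degree at most $\deg q+2$.*

*Proof.* Apply the classical Markov–Lukács representation of nonnegative polynomials on an interval or a half-line. For item 1, use
$$16-\tau=2(4-|x|^2)+2|x-Px|^2+2(4-|a|^2)+|Px+a|^2 .$$
For item 2, homogenize, and factor $b^L-a^L$. For item 3, use $1\pm\langle x,z\rangle=|x\pm z|^2/2$ on $\mathbb S$. ∎

We use the normalized Fejér kernel
$$\kappa_m(\alpha)=\frac{\sin^2(m\alpha/2)}{m^2\sin^2(\alpha/2)} .$$
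It is a polynomial of degree $m-1$ in $\cos\alpha$ with values in $[0,1]$. For $0<\alpha\le\pi$,
$$1-\frac{m^2\alpha^2}{12}\le\kappa_m(\alpha)\le\frac1{m^2\sin^2(\alpha/2)}\le\frac{\pi^2}{m^2\alpha^2}.\tag{1}$$

**Lemma B.2** (Cutoffs). *For $0<\rho\le1$ and an integer $L\ge1$, there is a polynomial $\phi=\phi_{\rho,L}$ of degree $O(L/\rho)$ such that, on $[0,16]$,*
$$0\le\phi\le1,\qquad\phi(\tau)\le(\tau/\rho^2)^L,\qquad1-\phi(\tau)\le(64\rho^2/\tau)^L .$$

*Proof.* Put $m=\lceil1/\rho\rceil$ and $\tau=16\sin^2(\alpha/2)$. By (1), $1-\kappa_m\le m^2\tau/16$ and $\kappa_m\le16/(m^2\tau)$. Let $\phi$ be the probability that tails form a majority of $2L-1$ coins, each showing heads with probability $\kappa_m$. Then $\phi\le4^L(1-\kappa_m)^L$ and $1-\phi\le4^L\kappa_m^L$. ∎

**Lemma B.3** (Partitions of unity). *Let $P$ project onto a subspace $U$ of dimension $N\ge1$, and let $m,L\ge1$ be integers. There are a random point $\xi\in U\cap\mathbb B$ and polynomials $K_\xi\succeq_D0$, with $D=O(m(N+L))$, such that:*

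1. *$\mathbb E_\xi K_\xi=1$.*
2. *$\mathbb E_\xi\big[K_\xi\,|Px-\xi|^{2L}\big]\preceq_D(24/m)^{2L}$.*
3. *If $M$ is a symmetric matrix polynomial of degree at most $d$ on $U$, then so is $\mathcal KM=\mathbb E_\xi[K_\xi M(\xi)]$, as a function of $Px$. Moreover $\|\mathcal KM-M\|\le72(d/m)^2\|M\|$, where $\|\cdot\|$ is the supremum of the operator norm over $U\cap\mathbb B$.*

*Proof.* Lift $Px$ to the point $\hat x=(Px,\zeta)$ on the sphere of radius $2$ in $U\oplus\mathbb R$. Let $\hat\xi$ be uniform on that sphere, with projection $\xi$, and let $\alpha$ be the angle between $\hat x$ and $\hat\xi$.

Let $\hat K$ be $\kappa_m(\alpha)^{N+L}$, normalized to have mean $1$. By Fact B.1(3), it is a sum of squares in $\hat x$ on this sphere. Define $K_\xi$ by averaging $\hat K$ over the sign of $\zeta$. This averaging sends $(a+\zeta b)^2$ to $a^2+(4-|Px|^2)b^2\succeq0$. So $K_\xi\succeq_D0$, and item 1 holds.

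Under the weight $\hat K$, the variable $a=m\alpha$ has density proportional to $\kappa_m^{N+L}a^{N-1}\omega(a)$, where $\omega$ is nonincreasing. By (1),
$$\mathbb E\big[a^{2L}1_{a\ge11}\big]\le\frac{\pi^{2(N+L)}\int_{11}^\infty a^{-N-1}da}{(11/12)^{N+L}\int_0^1a^{N-1}da}=\Big(\frac{12\pi^2}{11}\Big)^{N+L}11^{-N}\le11^L .$$
Hence $\mathbb E[\hat K\alpha^{2L}]\le(12/m)^{2L}$. By rotation invariance, $\mathbb E[\hat K|\hat x-\hat\xi|^{2L}]$ is constant on the sphere, and it is at most $(24/m)^{2L}$. The difference $|\hat x-\hat\xi|^{2L}-|Px-\xi|^{2L}$ is a sum of squares, so item 2 follows.

By the Funk–Hecke formula, convolution with $\hat K$ does not increase degree. It also preserves evenness in $\zeta$. Along a great circle, $M$ is a trigonometric polynomial of degree at most $d$, so Bernstein's inequality bounds its second derivative by $d^2\|M\|$. First order terms cancel by symmetry. The error is therefore at most $\frac12d^2\|M\|\,\mathbb E[\hat K\alpha^2]\le72(d/m)^2\|M\|$. ∎

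**Lemma B.4** (Matrix certificates). *Let $P,U,N$ be as above. Let $M$ be a symmetric matrix polynomial of degree at most $d$ with $\rho^2I\le M\le I$ on $U\cap\mathbb B$, where $\rho>0$. For every affine vector $v(x)$, we have $v^TM(Px)v\succeq0$ in degree $O(N/\rho)$.*

*Proof.* Take $L=1$ and $m=\lceil15d/\rho\rceil$ in Lemma B.3, so that $\|\mathcal K-\mathrm{Id}\|\le\rho^2/3$. By the Neumann series, $\tilde M=\mathcal K^{-1}M$ is within $\rho^2/2$ of $M$, so it is positive semidefinite on $U\cap\mathbb B$. Now $v^TMv=\mathbb E_\xi[K_\xi\,v^T\tilde M(\xi)v]$. ∎

The next lemma is where each direction pays only its inverse curvature. Norms of derivatives are their norms as multilinear forms.

**Lemma B.5** (Local certificates). *Let $G$ be a polynomial of degree at most $d$ with $\|\nabla^3G\|\le1$ on $\{|x|\le6\}$. Let $y\in\mathbb B$ be a critical point whose Hessian $H$ satisfies $hI\le H\le4I$, where $h>0$. Then, in degree $O(\operatorname{tr}H^{-1})$,*
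$$G(x)\succeq G(y)+\frac h4|x-y|^2-\frac{32}h|x-y|^4 .$$

*Proof.* Put $v=x-y$ and $R(v)=G(x)-G(y)-\frac12v^THv$. Then $\|\nabla^2R(v)\|\le|v|$ for $|v|\le4$.

Let $e_i=4^{-i}$ for $i\ge0$, and let $V_i$ be the spectral subspace of $H$ for $(e_i,4e_i]$. We use indices up to the last nonzero $V_i$, so $e_i\ge h/4$. Put $U_i=\bigoplus_{j\ge i}V_j$. Then $\dim U_i\le4e_i\operatorname{tr}H^{-1}$. Let $v_i$ and $w_i$ be the projections of $v$ onto $V_i$ and $U_i$.

Taylor's formula gives
$$R(w_j)-R(w_{j+1})=\langle v_j,\nabla R(w_{j+1})\rangle+v_j^T\Big[\int_0^1(1-s)\nabla^2R(w_{j+1}+sv_j)\,ds\Big]v_j,$$
$$\nabla R(w_{j+1})=\sum_{i>j}\Big[\int_0^1\nabla^2R(w_{i+1}+sv_i)\,ds\Big]v_i .$$
Thus $R(v)=\sum_{j\le i}\langle v_j,M_{ji}v_i\rangle$. Each $M_{ji}$ is a symmetric matrix polynomial in $w_i$ alone, and $\|M_{ji}\|\le|w_i|$ for $|w_i|\le4$.

On this range, the matrix $(e_i^2/64+|w_i|^2)I-M_{ji}^2$ lies between $(e_i^2/64)I$ and $17I$. Lemma B.4 on $U_i$ gives
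$$|M_{ji}v_i|^2\preceq(e_i^2/64+|v|^2)\,|v_i|^2$$
in degree $O(\dim U_i/e_i)=O(\operatorname{tr}H^{-1})$.

Put $a_{ji}=\sqrt{e_ie_j}/16$. Completing the square gives
$$\langle v_j,M_{ji}v_i\rangle\succeq-a_{ji}|v_j|^2-\frac{|M_{ji}v_i|^2}{4a_{ji}} .$$
We have $\sum_{i\ge j}a_{ji}\le e_j/8$ and $\sum_{j\le i}1/(4a_{ji})\le8/e_i$. Summing,
$$R\succeq-\frac14\sum_ie_i|v_i|^2-\sum_i\frac8{e_i}|v|^2|v_i|^2\succeq-\frac14v^THv-\frac{32}h|v|^4 .$$
Adding $G(y)+\frac12v^THv$ finishes the proof. ∎

## C Proof of the Main Theorem

### C.1 From the sphere to the ball

Given a polynomial $F$, let $\lambda_1(y),\dots,\lambda_n(y)$ be the eigenvalues of $\nabla^2F(y)$, and define
$$\chi(y,h)=\sum_i\frac1{\max(\lambda_i(y),h)} .$$

**Lemma C.1.** *Let $p$ be as in Theorem 3.6. After enlarging $\Delta$ by a factor $C_k$, there are a polynomial $F$ of degree at most $k+3$ and a constant $h_0=h_0(k)\in(0,1/4]$ such that:*

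1. *On $\mathbb S$, $F$ is a positive multiple of $p^*-p$. Its derivatives of orders $0$ to $3$ have norm at most $1$ on $\{|x|\le6\}$.*
2. *$F(x)\ge\operatorname{dist}(x,Z)^2/\Delta$ on $\mathbb B$.*
3. *If $y\in\mathbb B$, $0<h\le h_0$ and $F(y)\le h^3$, then $|y|\le3/2$ and $\chi(y,h)\le\Delta$.*

*Proof.* On $\mathbb S$, the even and odd parts of $p^*-p$ agree with homogeneous forms of degree at most $k$, each bounded by $2$ there. Let $f$ be the sum of these forms. By polarization, all derivatives of $f$ are $O(1)$ on $\{|x|\le6\}$, independently of $n$. Put
$$\tilde f(x)=f(x)-\tfrac12\langle x,\nabla f(x)\rangle(|x|^2-1)+C_k(|x|^2-1)^2 .$$
The first two terms together have zero radial derivative on $\mathbb S$. So for $C_k$ large,
$$\tilde f(tx)\ge p^*-p(x)+(t-1)^2\qquad(x\in\mathbb S,\ 0\le t\le2).\tag{2}$$
Let $F$ be $\tilde f$ divided by a large constant. Item 1 follows, and item 2 follows from (2) and the first condition of Definition 3.5.

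For item 3, (2) gives $|y|\le3/2$ when $h_0$ is small. Let $\bar H$ be $\nabla^2F(y)$ with each eigenvalue $\lambda_i$ replaced by $\max(\lambda_i,h)$. Define
$$\mathcal E=\{v:v^T\bar Hv\le h^3\},\qquad\mathcal E^-=\{v\in\mathcal E:\langle\nabla F(y),v\rangle\le0\}.$$
Since $\mathcal E=\mathcal E^-\cup(-\mathcal E^-)$ and $0\in\mathcal E^-$,
$$w(y+\mathcal E^-)\ge\tfrac12w(\mathcal E)=\tfrac12h^{3/2}\,\mathbb E|\bar H^{-1/2}g|\ge\sqrt{h^3\chi(y,h)/(2\pi)} .$$
Every $v\in\mathcal E^-$ has $|v|\le h$, so Taylor's formula gives $F(y+v)\le2h^3$. By (2), $y+v$ is within $O(h^{3/2})$ of its radial projection onto $\mathbb S$. For small $h_0$, these projections form a subset of $S_{O(h^3)}$ of diameter at most $1$. Hence
$$w(y+\mathcal E^-)=O\big(\sqrt{\Delta h^3}+\sqrt{nh^3}\big).$$
As $\Delta\ge n$, we get $\chi(y,h)=O(\Delta)$. ∎

### C.2 Choosing the parameters

Fix $\gamma=10^{-6}$ and $\theta=10^{-8}$. Let $\nu_0\le\theta h_0$ be a small positive constant, to be chosen in Section C.6. Set
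$$h_j=2^{-j}h_0,\qquad r_j=\theta h_j,\qquad E_j=h_jr_j^2 .$$
Let $J$ be the least index with $r_J\le\nu_0/\Delta$, and put $\nu=r_J\Delta$. Then $\nu\in(\nu_0/2,\nu_0]$, $h_J\le1/\Delta$ and $1/h_J=O(\Delta)$. For $0\le j\le J$, set
$$L_j=J-j+10,\qquad\epsilon=E_j/8^{L_j},\qquad a_j=2+3\cdot2^{-L_j}.$$
Note that $\epsilon$ does not depend on $j$. Call $y\in\mathbb B$ *$j$-low* if $F(y)\le E_j$.

We first certify that $F$ is strictly positive once a narrow bump is added at its zeros. The bump is
$$\Omega(x)=12^{10}\epsilon\sum_{z\in Z}\big(1-\phi_{10r_J,10}(|x-z|^2)\big).$$
It satisfies $\Omega\succeq0$ in degree $O(\Delta)$.

### C.3 Certificates near a low point

Fix a $j$-low point $y$, and drop the index $j$ from $h,r,E,L$. Let $U$ be the span of the eigenvectors of $H=\nabla^2F(y)$ with eigenvalue at most $h$. Let $P$ project onto $U$, and let $N(y,j)=\dim U$. For $\xi\in U\cap\mathbb B$, write
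$$b=\frac{|x-y|^2}{r^2},\qquad s=\frac{|Px-\xi|^2}{r^2}.$$

**Lemma C.2.** *If $|\xi-Py|\le10r$, there is $y'\in\mathbb B$ with $|y'-y|\le21r$ such that, writing $t=|x-y'|^2/r^2$,*
$$F\succeq F(y')+\epsilon\big[8^L(t/8-2\gamma)-(8s/\gamma)^L-(b/2)^L\big].\tag{3}$$
*Independently of $\xi$, we also have*
$$F\succeq-17\epsilon\big[8^L+(b/2)^L\big].\tag{4}$$
*Both certificates have degree $O(\Delta)$.*

*Proof.* The ball of radius $h$ around $y$ lies in $\mathbb B$, where $F\ge0$. If $e$ is a unit eigenvector of $H$ with eigenvalue $\lambda_i$, then
$$0\le F(y+he)+F(y-he)\le2\theta^2h^3+\lambda_ih^2+h^3/3 .$$
So $\lambda_i\ge-h/2$, and the corresponding eigenvalue of $H+2hP$ is at least $\max(\lambda_i,h)$.

Let $G=F+h|Px-\xi|^2$. On the ball $|x-y|\le h/2$,
$$\nabla^2G\ge\tfrac12(H+2hP)\ge\tfrac h2I .$$
Let $y'$ minimize $G$ over this ball. Strong convexity gives $\frac h4|y-y'|^2\le G(y)\le101hr^2$. So $|y-y'|\le21r<h/2$, and $y'$ is a critical point of $G$. Also, $\operatorname{tr}(\nabla^2G(y'))^{-1}\le2\chi(y,h)\le2\Delta$.

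Apply Lemma B.5 to $G$ with parameter $h/2$. In degree $O(\Delta)$,
$$F\succeq F(y')+E\,\big[t/8-64\theta^2t^2-s\big].\tag{5}$$
We have $t\preceq2b+882$ and $b^2\preceq256(1+(b/16)^L)$. By the choice of $\theta$, these imply
$$64\theta^2t^2\preceq\gamma+(b/16)^L .$$
Also $s\preceq\gamma+(s/\gamma)^L$. Since $E=8^L\epsilon$, this proves (3).

For (4), take $\xi=Py$ in (5) and use $s\preceq b\preceq16+16(b/16)^L$. These last steps have degree $O(L)=O(\Delta)$. ∎

### C.4 Induction on scales

**Lemma C.3.** *For $0\le j\le J$ and every $j$-low point $y$,*
$$F+\Omega\succeq\epsilon\Big[a_j-\big(|x-y|^2/r_j^2\big)^{L_j}\Big].\tag{6}$$
*Let $D(y,j)$ be the least degree of such a certificate. There is $C=C_k$ such that $D(y,J)\le C\Delta$ and, for $j<J$,*
$$D(y,j)\le\max\Big\{C\Delta,\ \max_{y'}D(y',j+1)\Big\}+C\,\frac{N(y,j)+L_j}{h_j}.\tag{7}$$
*Here $y'$ ranges over the $(j+1)$-low points within distance $21r_j$ of $y$, if there are any.*

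*Proof.* We use downward induction on $j$, with the notation of Section C.3. Since $L\ge10$,
$$12^L\ge17\cdot8^L+4,\qquad2^L\ge18,\qquad\gamma8^L\ge3 .$$
All the numbers $a_j$ are at most $3$.

**Base case $j=J$.** By Lemma C.1(2) and $h_J\le1/\Delta$, some $z\in Z$ has $|y-z|\le r$. So $|x-z|^2\preceq2r^2(b+1)$, and Lemma B.2 gives
$$\Omega\succeq12^L\epsilon\big[1-((b+1)/50)^L\big]\succeq\epsilon\big[12^L-1-(b/2)^L\big].$$
Adding (4) gives $F+\Omega\succeq\epsilon[3-b^L]$ in degree $O(\Delta)$.

**Inductive step.** Write $a'=a_{j+1}$. We claim that, for every $\xi\in U\cap\mathbb B$,
$$F+\Omega\succeq\epsilon\big[a'-2^{1-L}-(8s/\gamma)^L-b^L\big].\tag{8}$$

*Case 1: $|\xi-Py|>10r$.* Then $50\preceq s+b$, so $12^L\preceq(s/2)^L+(b/2)^L$. Together with (4), this gives $F\succeq\epsilon[3-(s/2)^L-b^L]$, which implies (8).

In the other two cases $|\xi-Py|\le10r$, and we take $y'$ and $t$ from Lemma C.2.

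*Case 2: $y'$ is not $(j+1)$-low.* Then $F(y')>8^{L-1}\epsilon$, and (8) follows directly from (3).

*Case 3: $y'$ is $(j+1)$-low.* By induction,
$$F+\Omega\succeq\epsilon\big[a'-(4t)^{L-1}\big].\tag{9}$$
Let $\phi=\phi_{\rho,L}(|x-y'|^2)$ with $\rho^2=384\gamma r^2$. Add $\Omega\succeq0$ to (3), drop $F(y')\ge0$, and multiply by $\phi$. Multiply (9) by $1-\phi$, and add the two. Using $0\preceq\phi\preceq1$, we obtain
$$F+\Omega\succeq\epsilon\Big[a'-(1-\phi)(4t)^{L-1}-\phi\cdot\big(a'-8^L(t/8-2\gamma)\big)-(8s/\gamma)^L-b^L\Big].$$
We bound the two terms that involve $\phi$, as functions of $|x-y'|^2\in[0,16]$.

- Lemma B.2 gives $1-\phi\le(24576\gamma/t)^{L-1}$. So $(1-\phi)(4t)^{L-1}\le4^{1-L}\le2^{-L}$.
- The factor multiplying $\phi$ is at most $8^L(3\gamma-t/8)$. It is nonpositive for $t\ge24\gamma$. For $t\le24\gamma$ it is at most $8^L$, while $\phi\le16^{-L}$. So the product is at most $2^{-L}$.

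By Fact B.1(1), both bounds have certificates of degree $O(L/h)$. This proves (8).

If $U=\{0\}$, then $s=0$ and (8) implies (6). Otherwise, apply Lemma B.3 with $m=\lceil96/(r\sqrt\gamma)\rceil$, so that
$$\mathbb E_\xi\big[K_\xi(8s/\gamma)^L\big]\preceq2^{-L}.$$
Multiply (8) by $K_\xi$ and average. Since $a'-3\cdot2^{-L}=a_j$, we obtain (6). The factors $\phi$ and $K_\xi$ add $O((N(y,j)+L)/h)$ to the degree, which gives (7). ∎

### C.5 Bounding the degree

**Lemma C.4.** *$F+\Omega\succeq\epsilon$ in degree $O(\Delta)$.*

*Proof.* Let $y_0$ be $0$-low. Unrolling (7) gives a chain $y_0,\dots,y_i$ with $i\le J$, in which $y_j$ is $j$-low and $|y_{j+1}-y_j|\le21r_j$, such that
$$D(y_0,0)\le C\Delta+C\sum_{j\le i}\frac{N(y_j,j)+L_j}{h_j}.$$
First, $\sum_{j\le J}L_j/h_j=O(1/h_J)=O(\Delta)$.

Next, $|y_j-y_i|\le42r_j\le h_j$, and the Hessian of $F$ is $1$-Lipschitz. By Weyl's inequality, $N(y_j,j)$ is at most the number of eigenvalues of $\nabla^2F(y_i)$ that are at most $2h_j$. Summing a geometric series for each eigenvalue,
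$$\sum_{j\le i}\frac{N(y_j,j)}{h_j}\le\sum_{l=1}^n\ \sum_{j\le i:\ 2h_j\ge\lambda_l(y_i)}\frac1{h_j}\le4\chi(y_i,h_i)\le4\Delta .$$
So $D(y_0,0)=O(\Delta)$.

Now put $L=L_0$. We claim that for every $\xi\in\mathbb B$, in degree $O(\Delta)$,
$$F+\Omega\succeq\epsilon\big[2-(C_k|x-\xi|^2)^L\big].\tag{10}$$
If $\xi$ is $0$-low, this follows from (6). Otherwise $F(\xi)>E_0$. Since $F$ is $1$-Lipschitz,
$$F(x)-E_0/2+|x-\xi|^2/E_0\ge E_0/4\quad\text{on }\mathbb B .$$
Lemma B.4, with $1\times1$ matrices, certifies in degree $O(n)$ that the left side is nonnegative. With $q=4|x-\xi|^2/E_0^2$, this gives
$$F\succeq\tfrac{E_0}4(2-q)\succeq\tfrac{E_0}4(1-q^L)\succeq\epsilon\big[2-(8q)^L\big],$$
which proves (10).

Finally, apply Lemma B.3 with $U=\mathbb R^n$ and $m$ a large constant. Multiplying (10) by $K_\xi$ and averaging gives $F+\Omega\succeq\epsilon$. The added degree is $O(n+L)=O(\Delta)$. ∎

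### C.6 Removing the bump

*Proof of Theorem 3.6.* Let $z\in Z$. By Lemma C.1, $z$ is a critical point of $F$ with $\nabla^2F(z)\ge I/\Delta$ and $\operatorname{tr}(\nabla^2F(z))^{-1}\le\Delta$. Write $\tau_z=|x-z|^2$. Lemma B.5 gives, in degree $O(\Delta)$,
$$F\succeq\mu(\tau_z),\qquad\text{where }\mu(\tau)=\frac\tau{4\Delta}-32\Delta\tau^2 .$$

From now on we work on $\mathbb S$. Let $\phi=\phi_{\sqrt\nu/\Delta,\,4}$, and define
$$W_z=(1-\phi(\tau_z))(1-\tau_z/4),\qquad W_0=1-\sum_{z\in Z}W_z .$$
Since $\tau_z+\tau_{-z}=4$, these weights are nonnegative. They are polynomials in the single variable $\langle x,z\rangle$, so they are sums of squares of degree $O(\Delta)$. By Lemma C.4, $F-\Gamma$ is then a sum of squares of degree $O(\Delta)$ on $\mathbb S$, where
$$\Gamma=W_0(\epsilon-\Omega)+\sum_{z\in Z}W_z\,\mu(\tau_z).$$
The polynomial $\Gamma$ also depends only on $\langle x,z\rangle$. By Fact B.1(3), it suffices to prove the pointwise bound $\Gamma\ge c(1-\langle x,z\rangle^2)$ for some $c>0$.

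Fix $x\in\mathbb S$, let $z$ be a nearest point of $Z$, and put $q=\Delta^2\tau_z$. All constants in the rest of this proof are absolute. We use the following facts.

- $\Delta^3\epsilon=c_*\nu^3$, where $c_*=1/(8^{10}\theta)$.
- By Lemma B.2, there is $C_*$ such that $\Omega\le C_*\epsilon$ always, and $\Omega\le\epsilon/2$ when $q\ge C_*\nu^2$.
- $\Delta^3\mu(\tau_z)=q/4-32q^2$, which is at least $q/8$ for $q\le1/256$.
- $1-W_z\le2q/\nu$ and $W_z\le(64\nu/q)^4$.
- If $-z\in Z$, then $W_{-z}\le(32\nu/\Delta^2)^4\tau_z/4$. So its term contributes at least $-O(\nu^4\min(q,1))$ to $\Delta^3\Gamma$.

Take $\nu_0$ sufficiently small, so that in particular $W_{-z}\le1/4$. There are three ranges.

1. If $q\le C_*\nu^2$, then $W_z\ge1/2$ and $W_0\le2q/\nu$. So $\Delta^3\Gamma\ge q/16-O(\nu^2q)\ge q/32$.
2. If $C_*\nu^2\le q\le1/256$, then both $\epsilon-\Omega$ and $\mu(\tau_z)$ are at least $\epsilon/2$, and $W_0+W_z\ge3/4$. So $\Delta^3\Gamma\ge3c_*\nu^3/8-O(\nu^4)\ge c_*\nu^3/8$.
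3. If $q\ge1/256$, then $W_0\ge1/2$ and $32q^2W_z=O(\nu^4)$. So $\Delta^3\Gamma\ge c_*\nu^3/4-O(\nu^4)\ge c_*\nu^3/8$.

Hence $\Gamma\ge c\,\tau_z\ge c(1-\langle x,z\rangle^2)$ for some $c>0$. Since $F$ is a positive multiple of $p^*-p$ on $\mathbb S$, the theorem follows. ∎

## D Applications: smoothed polynomials and Tensor PCA

For a tensor $B$ of order $\ell$, write $\|B\|=\max_{x\in\mathbb S}|\langle B,x^{\otimes\ell}\rangle|$. For standard Gaussian $B$, it is well known that $\mathbb E\|B\|\le C_\ell\sqrt n$. By Gaussian concentration,
$$\Pr\big[\|B\|>(C_\ell+1)\sqrt n\big]\le e^{-n/2}.\tag{11}$$

We use the Hopf–Dunford–Schwartz maximal inequality [8]. If $Q$ is a Markov operator that preserves a probability measure, $\varphi\in L^1$ and $a>0$, then
$$\Pr\Big[\sup_{N\ge1}\frac1N\sum_{i=0}^{N-1}Q^i\varphi>a\Big]\le\frac{\mathbb E|\varphi|}a .$$

### D.1 Noise localizes the near-maximizers

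**Lemma D.1.** *In the setting of Theorem 3.3, with probability at least $1-\delta$, the polynomial $p$ is $\Delta$-localized with $\Delta=C_kn/(\sigma\delta)$.*

*Proof.* Let $\Psi(B)=p^*$ and $\Lambda(B)=\sigma\|B\|/\sqrt n$. The function $\Psi$ is convex, and $|\Psi(B)-\Psi(B')|\le\Lambda(B-B')$. Let $B'$ be an independent copy of $B$, and consider the Ornstein–Uhlenbeck semigroup
$$Q_t\Psi(B)=\mathbb E_{B'}\Psi\big(e^{-t}B+\sqrt{1-e^{-2t}}\,B'\big).$$

Put $\varphi_t=(Q_t\Psi-\Psi)/t$. It has mean zero, and Jensen's inequality gives $\varphi_t\ge-\Lambda$. So $\mathbb E|\varphi_t|\le2\mathbb E\Lambda\le2C_\ell\sigma$. The sum $\frac1N\sum_{i<N}Q_t^i\varphi_t$ telescopes to $\varphi_{Nt}$.

Set $a=3C_\ell\sigma/\delta$. Apply the maximal inequality with $t=2^{-m}$. The resulting events increase with $m$, and $\varphi_t$ is continuous in $t$. So $\Pr[\sup_{t>0}\varphi_t>a]\le2\delta/3$. Markov's inequality gives $\Pr[\Lambda>a]\le\delta/3$. Fix $B$ outside these two events.

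For $T\subseteq S_\eta$, let $w_\ell(T)=\mathbb E\sup_{x\in T}\langle B',x^{\otimes\ell}\rangle$. Restricting the maximum in $Q_t\Psi$ to $T$ gives
$$at\ge Q_t\Psi-\Psi\ge-\eta-at+\sqrt{1-e^{-2t}}\,\frac\sigma{\sqrt n}\,w_\ell(T).$$
If $\eta\le a$, take $t=\eta/(2a)\le1/2$ and use $1-e^{-2t}\ge t$. This gives
$$w_\ell(T)^2\le8an\eta/\sigma^2=O\big(n\eta/(\sigma\delta)\big).\tag{12}$$
If $\eta>a$, the same bound follows from $w_\ell(T)\le C_\ell\sqrt n\le a\sqrt n/\sigma$.

Let $z$ be a maximizer and $x\in S_\eta$. For $T=\{x,z\}$ we have
$$2\pi\,w_\ell(T)^2=|x^{\otimes\ell}-z^{\otimes\ell}|^2=2-2\langle x,z\rangle^\ell .$$
For odd $\ell$, this is at least $|x-z|^2/2$. For even $\ell$, it is at least $\min_\pm|x\pm z|^2$, and $-z$ is also a maximizer because $p$ is even. So (12) shows that $Z$ is $\{z\}$ or $\{\pm z\}$, and it gives the first condition of Definition 3.5.

If $T$ has diameter at most $1$, then $\langle x,y\rangle\ge0$ for $x,y\in T$. Hence $|x^{\otimes\ell}-y^{\otimes\ell}|\ge|x-y|$. The Sudakov–Fernique inequality gives $w(T)\le w_\ell(T)$, and (12) gives the second condition. ∎

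*Proof of Theorem 3.3.* Outside the event in (11), $|p|\le C_k$ on $\mathbb S$. Dividing $p$ by $C_k$ multiplies the parameter $\Delta$ by $C_k$. Now combine Lemma D.1 and Theorem 3.6. ∎

*Proof of Corollary 3.4.* Choose $\ell$ with $\gamma_\ell>0$, odd if possible. If no odd choice exists, the whole polynomial is even. Condition on the other tensors. By (11), their contribution is $O(\sqrt n)$ on $\mathbb S$, except with probability $(k-1)e^{-n/2}$. Rescale and apply Theorem 3.3. ∎

### D.2 Tensor PCA

*Proof of Theorem 3.1.* Let $\beta_0=\beta_0(k)$ be a large constant. If $\lambda\le\beta_0\sqrt n$, divide $p$ by $\lambda+\sqrt n$. Theorem 3.3 applies with $\ell=k$ and $\sigma\ge1/(1+\beta_0)$.

If $\lambda>\beta_0\sqrt n$, divide by $\lambda$ instead. The signal $\langle u,x\rangle^k$ is maximized at $u$, and also at $-u$ when $k$ is even. On caps of a small constant radius around these points, its second derivative along great circles is at most $-k/2$. Outside the caps, its value is at most $1-c$ for a constant $c=c(k)>0$.

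Outside the event in (11), the noise term is $O(1/\beta_0)$. By Bernstein's inequality, so are its second derivatives along great circles. For $\beta_0$ large, $p$ is therefore uniformly concave on the caps and bounded away from $p^*$ outside them. It follows that $Z$ is a point or an antipodal pair, and that
$$\operatorname{dist}(x,Z)^2=O(p^*-p(x)).$$
Every subset of $S_\eta$ of diameter at most $1$ then lies in a ball of radius $O(\sqrt\eta)$, so it has width $O(\sqrt{n\eta})$. Thus $p$ is $O(n)$-localized, and Theorem 3.6 applies to $p/2$. ∎

## E Tensor PCA: linear degree is necessary

A random $\pm1$ string is *$t$-wise uniform* if any $t$ of its coordinates are uniformly distributed. The noise operator $T_\rho$ multiplies the degree $j$ part of a function on the cube by $\rho^j$. We use the following result.

**Theorem E.1** ([18, Main Theorem 1]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $X,Y$ be finite sets, and let $\phi(x),\psi(y)$ be $\pm1$ strings of the same length that are $2d$-wise uniform for uniform $x\in X$ and $y\in Y$, where $d\ge1$. Let $M_{xy}=F_y(\phi(x))\in[0,1]$, where each $F_y$ has degree at most $d$. If $\mathbb E_y(T_{\rho^2}F_y)(\psi(y))\le-\delta$ for some $0<\rho<1$ and $\delta>0$, then*
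$$\delta\exp\big(c_1d(1-\rho)^{3/2}\big)\le c_2\operatorname{rank}_{\rm psd}(M)^2 .$$

We also use two standard consequences of hypercontractivity [17, Chapter 9]. A degree $j$ polynomial $q$ on the cube satisfies $\|q\|_2\le e^j\|q\|_1$, and $\|q\|_s\le s^{j/2}\|q\|_2$ for $s\ge2$.

*Proof of Theorem 3.2.* By rotation invariance, assume that $u$ is the last coordinate vector. Setting that coordinate to zero removes the spike and can only lower the SoS value. Let $V$ denote the degree $D$ SoS value in the remaining coordinates $x_0,\dots,x_{n-2}$, where $D\ge2k$. As a function of the tensor, $V$ is convex, and it is $1$-Lipschitz in Frobenius norm.

Let $m=\lfloor(n-2)/3\rfloor$. For $S\in\{\pm1\}^{[m]^3}$, put
$$p_S(x)=x_0^{k-3}\sum_{i,j,l}S_{ijl}\,x_ix_{m+j}x_{2m+l}.$$
Conditioning on the signs of the corresponding entries of $B$ and using Jensen's inequality gives $\mathbb EV(B)\ge\sqrt{2/\pi}\,\mathbb EV(p_S)$. By Gaussian concentration, it suffices to prove the following for each $R$ and all large $n$: if $\mathbb EV(p_S)\le R\sqrt m$, then $D\ge c(k,R)\,n$.

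Assume this bound on the mean. Put $\tau=(R+10)\sqrt m$ and $s=\max(2,24/c_1)$, and fix an integer $\beta\ge2^{k+2}(R+11)$. Let $d=\lfloor c_3m\rfloor$, where $c_3\in(0,1)$ is small enough that
$$se\beta^2\sqrt{2d/m}\le1/4 .$$

**Rows.** Concentration for convex Lipschitz functions [5, Chapter 6] shows that $\mathcal G=\{S:V(p_S)<\tau\}$ has measure at least $1-e^{-10m}$. We claim that $\mathcal G$ supports a $2d$-wise uniform distribution. Otherwise, linear programming duality gives a mean zero polynomial $q$ of degree at most $2d$ that is positive on $\mathcal G$. Then
$$\tfrac12\|q\|_1=\mathbb E\max(-q,0)\le e^{-5m}\|q\|_2\le e^{2d-5m}\|q\|_1,$$
which is impossible.

**Columns.** Draw $a,b,c\in\{\pm1\}^m$ uniformly. Then draw the entries $S_{ijl}$ independently, with means $(\beta/m)a_ib_jc_l$. Let $\mathcal P$ be the resulting law of $S$, and let $L_j$ be the degree $j$ part of its density. Counting the sets of $j$ triples that cover every index an even number of times gives
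$$\|L_j\|_2^2\le(\beta/m)^{2j}\,\frac{(jm)^{3j/2}}{j!}\le\big(e\beta^2\sqrt{j/m}\big)^j .$$
Hence $\|\sum_{j\le2d}L_j\|_s\le2$. For $q\ge0$ of degree at most $2d$, Hölder's inequality gives
$$\mathbb E_{\mathcal P}\,q\le2\|q\|_1^{1-2/s}\|q\|_2^{2/s}\le2e^{4d/s}\,\mathbb Eq .$$
Choose a rational $\omega$ between $e^{-4d/s}/4$ and $e^{-4d/s}/2$. By Farkas' lemma, there is a distribution $\mathcal P'$ such that $\omega\mathcal P+(1-\omega)\mathcal P'$ is $2d$-wise uniform.

Both the row and the column distribution solve rational linear systems. So we may take them to be uniform on finite multisets, with each column from $\mathcal P$ labeled by its triple $(a,b,c)$.

**The matrix.** For a column from $\mathcal P'$, let $F_y=0$. For a column with label $(a,b,c)$, let $v=\frac12(1,a/\sqrt m,b/\sqrt m,c/\sqrt m)$, padded with zeros. This is a unit vector. Set
$$F_y(S)=\frac{\tau-p_S(v)}{\tau+m^{3/2}} .$$
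For every row $S\in\mathcal G$, the polynomial $\tau-p_S$ is a sum of squares of degree at most $D$ on the sphere. So $M$ has entries in $[0,1]$, and $\operatorname{rank}_{\rm psd}(M)\le\binom{n+D}D$.

Take $\rho=1/2$. Under the planted law,
$$\tfrac14\,\mathbb E\,p_S(v)=2^{-k-2}\beta\sqrt m\ge\tau+\sqrt m .$$
So for large $m$, the hypothesis of Theorem E.1 holds with $\delta=\omega/(2m)$. We conclude that
$$c_2\binom{n+D}D^2\ge\frac{e^{c_1d/3-4d/s}}{8m}\ge\frac{e^{c_1d/6}}{8m}.$$
Since $d=\Omega(n)$, this forces $D=\Omega(n)$. ∎
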